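\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\operatorname{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\MIS}{\mathsf{MIS}}
\newcommand{\Luby}{\mathsf{LubyStep}}
\newcommand{\Round}{\mathsf{Round}}

\begin{document}

\title{Maximal Independent Sets by Shattering,\\ without Network Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barenboim, Elkin, Pettie, and Schneider proved that a maximal independent set (MIS) of an $n$-node graph with maximum degree $\Delta$ can be found in the $\LOCAL$ model in $O(\log^2\Delta+2^{O(\sqrt{\log\log n})})$ time, with high probability. Their algorithm shatters the graph into small components, which it then solves using a ruling set, a cluster graph, and a deterministic network decomposition. We give a short proof that needs none of these three tools. Under the same assumptions (nodes know $n$ and $\Delta$ and have distinct $O(\log n)$-bit IDs) it yields an MIS, with high probability,
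\begin{itemize}
\item in $O(\log^2\Delta+\log^{12}\log n)$ time, and
\item with messages of $O(\Delta\log n)$ bits.
\end{itemize}
Both bounds are within those of the original theorem. Faster algorithms are known; our contribution is the proof.

Both phases of the algorithm consist of Luby steps, and one inequality analyzes them all. In the second phase each node averages $O(\log n)$ coin flips, and the averages are turned into bits by a basic form of local rounding, which we prove in full. The only facts taken on trust are a Chernoff bound and Chebyshev's bound on the $i$th prime.
\end{abstract}

\section{Introduction}

Finding a maximal independent set is the standard example of a symmetry breaking task in a network. We study it in Linial's $\LOCAL$ model~\cite{Linial92}. The nodes of a graph $G=(V,E)$ are processors with distinct $O(\log n)$-bit IDs, and they know $n=|V|$ and the maximum degree $\Delta$. In one round every node may exchange messages with its neighbors and perform any computation. The \emph{time} of an algorithm is its number of rounds. The problem is as follows.

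\begin{description}
\item[\textsc{Maximal Independent Set}] Select $I\subseteq V$ so that no edge has both ends in $I$ and every node outside $I$ has a neighbor in $I$. Each node must learn whether it was selected.
\end{description}

The main theorem of Barenboim, Elkin, Pettie, and Schneider~\cite[Theorem 3.4]{BEPS} (henceforth BEPS) solves this problem in $O(\log^2\Delta+2^{O(\sqrt{\log\log n})})$ time, with high probability,\footnote{That is, with failure probability at most $n^{-c}$ for any desired constant $c$. Hidden constants may depend on $c$.} using messages of size $O(\Delta^5\log_\Delta n)$. The purpose of this paper is to prove that theorem from first principles.

\subsection{The State of the Art}

\paragraph{Randomized MIS}
The algorithms of Luby~\cite{Luby86} and Alon, Babai, and Itai~\cite{ABI86} take $O(\log n)$ time. BEPS obtained their bound by \emph{shattering}, an idea that goes back to Beck~\cite{Beck91}: a randomized Phase I leaves only components with $\poly(\Delta)\log n$ nodes, and Phase II finishes each one. Ghaffari~\cite{Ghaffari16} reduced the time for Phase I to $O(\log\Delta)$. Davies-Peck, Ghaffari, Halld\'orsson, Maus, and Nolin~\cite{Robust26} recently showed that several shattering analyses overlook dependencies that build up over many rounds. They repaired the analyses of both MIS algorithms using supermartingales, and they state a bound of $O(\log\Delta)+\tilde O(\log^3\log n)$.

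\paragraph{Deterministic MIS}
Network decompositions~\cite{AGLP89} give an MIS in $2^{O(\sqrt{\log n})}$ time by the algorithm of Panconesi and Srinivasan~\cite{PS96}, and in $\poly(\log n)$ time by that of Rozho\v{n} and Ghaffari~\cite{RG20}. A second approach is \emph{local rounding}. Extending a method of Ghaffari and Kuhn~\cite{GK21}, Faour, Ghaffari, Grunau, Kuhn, and Rozho\v{n}~\cite{FGGKR23} derandomized one step of Luby's algorithm in $O(\log^2\Delta)$ time, and so found an MIS in $O(\log^2\Delta\log n)$ time. Ghaffari and Grunau~\cite{GG23,GG24} reached $\tilde O(\log^{5/3}n)$ by adding low-diameter clusterings and a recursive scheme on top of local rounding.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|p{6.3cm}|}
\multicolumn{1}{l}{\textsc{Citation}} & \multicolumn{1}{l}{\textsc{Running Time}} & \multicolumn{1}{l}{\textsc{Tools for Phase II}}\\\hline
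BEPS~\cite{BEPS} & $\log^2\Delta+2^{O(\sqrt{\log\log n})}$ & second shattering, ruling set, cluster graph, new IDs, network decomposition\\\hline
\cite{Ghaffari16,RG20,Robust26} & $\log\Delta+\poly(\log\log n)$ & ruling set, cluster graph, network decomposition\\\hline
Shattering and \cite{GG24} & $\log^2\Delta+\log^2\log n$ & new IDs, local rounding, low-diameter clustering, recursion\\\hline
\textbf{This paper} & $\log^2\Delta+\log^{12}\log n$ & sampling, local rounding\\\hline
\end{tabular}
\caption{\label{table:proofs}Ways to obtain the BEPS time bound.}
\end{table}

\subsection{The Component Size Barrier}

The components left by Phase I are small, but not small enough. If $s$ bounds their size then $\log s=\Theta(\log\Delta+\log\log n)$, so a deterministic algorithm can be applied to them directly only if it runs in $O(\log^2 s)$ time. Of the algorithms above, only the elaborate one of~\cite{GG24} is that fast. The usual remedy is to compute a ruling set, contract each component to $O(\log n)$ clusters, shorten the IDs, and simulate a network decomposition algorithm on the contracted graph. See Table~\ref{table:proofs}.

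It would be much simpler to keep running Luby's algorithm. Each step removes a constant fraction of a component's edges in expectation, so about $\log s$ steps ought to suffice. The trouble is that among many components some will be unlucky. Derandomizing the steps removes the luck, but at a total cost of $\log^2\Delta\cdot\log s$. The rounding is slow because the marking probabilities are as small as $1/\Delta$, and their $\log\Delta$ bits of precision are removed one at a time.

We remove almost all of these bits \emph{at random}. A node flips its marking coin $\Theta(\log n)$ times and replaces its marking probability by the observed frequency. The analysis of a Luby step depends only on certain linear forms in the probabilities, and by a Chernoff bound these barely change, in all components simultaneously. A frequency has only $O(\log\log n)$ bits, so even a crude rounding procedure now takes $\poly(\log\log n)$ time.

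\subsection{New Results}

We prove that an MIS can be computed, with high probability, in $O(\log^2\Delta+\log^{12}\log n)$ time using $O(\Delta\log n)$-bit messages (Theorem~\ref{thm:MIS}). This implies the BEPS theorem, message bound included, since $\log^{12}\log n=2^{O(\sqrt{\log\log n})}$ and $\Delta\log n\le\Delta^5\log_\Delta n$. We do not match the dependence on $\Delta$ in~\cite{Ghaffari16}, and we do not treat the other problems studied in~\cite{BEPS}.

The ingredients have the following history. Phase I is that of BEPS, with a uniform marking probability. Lemma~\ref{lem:round} is an unoptimized special case of the rounding method of~\cite{GK21,FGGKR23}; its changing multiplier comes from~\cite{FGGKR23}, as does the idea of rounding a quadratic estimate for a Luby step. Lemma~\ref{lem:color} is a version of the weighted defective coloring of Kuhn~\cite{Kuhn09} and Kawarabayashi and Schwartzman~\cite{KS18}, which descends from~\cite{Linial92}.

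Two works are closest to our Phase II. Harris~\cite{Harris19} combined shattering, random sparsification, and deterministic rounding to compute hypergraph maximal matchings. Ghaffari and Grunau~\cite{GG23} round a Luby step in two stages, the first of which imitates random sampling inside precomputed clusters. What we add is the observation that, for MIS on a shattered graph, actual sampling does this job with no clusters at all. We also give an estimate (Lemma~\ref{lem:estimate}) that serves both phases and avoids the customary selection of ``good'' nodes.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and proves the rounding lemma. Section~\ref{sec:MIS} presents and analyzes the algorithm, and Section~\ref{sec:conclusion} closes with an open problem. The Chernoff bound is stated in Appendix~\ref{app:chernoff}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Parameters}

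We write $\deg_H$ and $\dist_H$ for degrees and distances in a graph $H$, and $\hat\Gamma(I)$ for the set of nodes that are in $I$ or adjacent to it in $G$. The base of $\log$ is 2. We may assume that $\Delta\ge2$ and that $n$ exceeds a large constant. For a constant $c\ge 4$, which governs the failure probability, put
\[
t=\lceil c\ln n\rceil,\qquad s=t\Delta^6,\qquad r=\lceil128\ln s\rceil,\qquad k=\lceil\log t\rceil+14 .
\]
Thus $r=O(\log\Delta+\log\log n)$ and $k=O(\log\log n)$.

\subsection{Defective Colorings and Rounding}

Let $H$ be a subgraph of $G$. In this section a \emph{pair} is a set of two nodes at distance 1 or 2 in $H$. We use Chebyshev's bound, which says that the $i$th prime is $O(i\log i)$~\cite{HW}.

\begin{lemma}\label{lem:color}
Suppose each pair has a nonnegative weight, known to its two nodes, and let $W$ be the total weight. In $O(1)$ time the nodes can be deterministically colored with $O(\log^5\log n)$ colors so that the monochromatic pairs have total weight at most $W/k$.
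\end{lemma}

\begin{proof}
We show how to shorten $\ell$-bit labels $\lambda_u$. Say that a pair \emph{collides} at a prime $p$ if its two labels are different but congruent modulo $p$. A pair collides at fewer than $\ell$ primes. Hence each node $u$ can choose, among the first $2k\ell$ primes, a prime $p_u$ at which at most a $1/(2k)$ fraction of its pairs collide, by weight. The new label of $u$ is $(p_u,\lambda_u\bmod p_u)$. If a pair $\{u,w\}$ had different labels and now has equal ones, then it collides at $p_u=p_w$ and is counted by both $u$ and $w$. Such pairs therefore weigh at most $W/(2k)$ in total. The new labels come from a known set of size $O((k\ell)^2\log^2(k\ell))$.

Start with the IDs, which are distinct, and shorten twice. The first time $\ell=O(\log n)$ and the second time $\ell=O(\log\log n)$, which leaves $O(\log^5\log n)$ possible labels.
\end{proof}

\begin{lemma}\label{lem:round}
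Let $f(x)=\sum_u a_ux_u$ and $g(x)=\sum_{\{u,w\}}b_{uw}x_ux_w$, where the second sum is over pairs, all $b_{uw}\ge0$, and each node knows the coefficients that involve it. Suppose each node $u$ holds a multiple $x_u\in[0,1]$ of $2^{-k}$. There is a deterministic algorithm $\Round$ that takes $O(\log^6\log n)$ time and computes bits $y_u\in\{0,1\}$ with
\[
f(y)-g(y)\;\ge\;f(x)-3g(x).
\]
\end{lemma}

\begin{proof}
Let $\eta=1+1/k$ and $F_j=f-\eta^jg$. For $j=k,\ldots,1$ in turn, we replace a vector $x$ of multiples of $2^{-j}$ by a vector $x'$ of multiples of $2^{-(j-1)}$, still with entries in $[0,1]$, such that $F_{j-1}(x')\ge F_j(x)$. Chaining these inequalities proves the lemma, since $F_0=f-g$ and $\eta^k<3$.

Apply Lemma~\ref{lem:color} with the weights $b_{uw}x_ux_w$, whose total is $g(x)$, and process the colors one by one. When its color comes up, a node $u$ with $2^jx_u$ odd changes its value by $h_u=\pm2^{-j}$. It picks the sign so that $h_u\,\partial_uF_{j-1}(z)\ge0$, where $z$ is the current vector. All other nodes have $h_u=0$ during this turn. The values stay in $[0,1]$, and $|h_u|\le x_u$ for every $u$. Since $f$ is linear and $g$ is a quadratic form,
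\[
F_{j-1}(z+h)-F_{j-1}(z)\;=\;\sum_u h_u\,\partial_uF_{j-1}(z)-\eta^{j-1}g(h)\;\ge\;-\eta^{j-1}g(h),
\]
and $g(h)$ is at most the weight of the pairs inside this color class. Summing over the colors,
\[
F_{j-1}(x')\;\ge\;F_{j-1}(x)-\eta^{j-1}g(x)/k\;=\;F_j(x).
\]
Each color takes $O(1)$ time, so the total is $O(k\log^5\log n)$.
\end{proof}

Note that $\Round$ acts on each component of $H$ separately and needs no knowledge of its size. The guarantee therefore holds for every component, with $f$ and $g$ restricted to that component.

\section{A Maximal Independent Set Algorithm}\label{sec:MIS}

The algorithm grows an independent set $I$ by Luby steps, which are analyzed in Section~\ref{sec:luby}. Phase I (Section~\ref{sec:shatter}) leaves only components with fewer than $s$ edges. In Phase II (Section~\ref{sec:finish}) each step removes a constant fraction of the edges of every component. The pseudocode is in Figure~\ref{alg:MIS}.

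\subsection{Analysis of $\Luby$}\label{sec:luby}

Let $H$ be an induced subgraph of $G$ disjoint from $\hat\Gamma(I)$, in which each node $u$ has a \emph{degree bound} $d_u\ge\max\{1,\deg_H(u)\}$. There is an \emph{arc} $u\to v$ whenever $u$ and $v$ are adjacent in $H$ and $d_u\le d_v$. Every edge gives one or two arcs.

Given bits $x_u$, call $u$ \emph{marked} if $x_u=1$. The procedure $\Luby(x)$ adds to $I$ every marked node that has no arc to a marked node. This keeps $I$ independent. A node of $H$ is \emph{eliminated} if it enters $\hat\Gamma(I)$. For an arc $u\to v$ and a node $v$, respectively, define
\[
L_{uv}(x)=\sum_{w:\,u\to w}x_w+\sum_{w\ne u:\,w\to v}\frac{d_w}{d_v}\,x_w
\qquad\text{and}\qquad
\phi_v(x)=\sum_{u:\,u\to v}d_ux_u\bigl(1-L_{uv}(x)\bigr).
\]
Informally, a marked $u$ claims credit $d_u$ for eliminating $v$. The first sum in $L_{uv}$ cancels the claim if $u$ is blocked, and the second prevents $v$ from being claimed too often.

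\begin{lemma}\label{lem:estimate}
Let $x$ be a vector of bits. Then $\phi_v(x)\le d_v$, and $\phi_v(x)\le0$ if $\Luby(x)$ does not eliminate $v$.
\end{lemma}

\begin{proof}
Let $M$ be the set of marked nodes $u$ with $u\to v$, and put $q_u=d_u/d_v\in[0,1]$ for $u\in M$. Then
\[
\frac{\phi_v(x)}{d_v}\;\le\;\sum_{u\in M}q_u\Bigl(1-\sum_{w\in M\setminus\{u\}}q_w\Bigr)\;\le\;\sum_{u\in M}q_u\prod_{w\in M\setminus\{u\}}(1-q_w)\;\le\;1,
\]
since the last sum is the chance that exactly one of some independent events, with probabilities $q_u$, occurs. If $v$ is not eliminated then every $u\in M$ has an arc to a marked node, so $L_{uv}(x)\ge1$.
\end{proof}

A \emph{coin} of $u$ is a fresh, independent random bit with mean $1/(16d_u)$. If each $x_w$ is a coin of $w$, or an average of such coins, then
\begin{equation}\label{eq:means}
\E[d_ux_u]=\tfrac1{16}\qquad\text{and}\qquad\E[L_{uv}(x)]\le\tfrac18 .
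\end{equation}
Indeed, the first sum in $L_{uv}$ has at most $d_u$ terms, each with mean at most $1/(16d_u)$, and the second has at most $d_v$ terms, each with mean $1/(16d_v)$.

Finally, write $\sum_v\phi_v=f-g$, where
\begin{equation}\label{eq:fg}
f(x)=\sum_{u\to v}d_ux_u\qquad\text{and}\qquad g(x)=\sum_{u\to v}d_ux_uL_{uv}(x)
\end{equation}
are sums over all arcs. The form $L_{uv}$ omits $x_u$ and involves only nodes within distance 2 of $u$, so $f$ and $g$ are of the kind allowed in Lemma~\ref{lem:round}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{5.8in}
$\MIS(\text{Graph }G)$

\smallskip
\textbf{Phase I.} Initially $I=B=\emptyset$. At all times $H$ is induced by $V\setminus(\hat\Gamma(I)\cup B)$.
\begin{enumerate}
\item For each \emph{scale} $i=0,\ldots,\lfloor\log\Delta\rfloor$, give every node the degree bound $D=\Delta/2^i$ and:
\begin{enumerate}
\item Repeat $r$ times: each node $u$ of $H$ flips one coin $x_u$; run $\Luby(x)$.
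\item Put into $B$ all nodes $v$ of $H$ with $\deg_H(v)>D/2$.
\end{enumerate}
\item Add the isolated nodes of $H$ to $I$.
\end{enumerate}
\textbf{Phase II.} From now on $H$ is induced by $V\setminus\hat\Gamma(I)$.
\begin{enumerate}
\setcounter{enumi}{2}
\item Repeat $r$ times:
\begin{enumerate}
\item Each node $u$ of $H$ sets $d_u=\max\{1,\deg_H(u)\}$ and lets $x_u$ be the average of $2^k$ coins.
\item Compute $y=\Round(x)$ for the forms $f,g$ in (\ref{eq:fg}); run $\Luby(y)$.
\end{enumerate}
\item Add the isolated nodes of $H$ to $I$ and return $I$.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:MIS}The MIS algorithm.}
\end{figure}

\subsection{Shattering the Graph}\label{sec:shatter}

Step 1b ensures that $D$ is a valid degree bound in every scale. In the last scale $1\le D<2$, so $H$ has no edges when Step 2 begins. Hence every node that reaches Phase II lies in $B$.

\begin{lemma}\label{lem:shatter}
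With probability at least $1-ne^{-t}$, every component of the graph induced by $B$ has fewer than $t\Delta^5$ nodes, and hence fewer than $s$ edges.
\end{lemma}

\begin{proof}
Consider one iteration of Step 1a, and call $v$ \emph{high} if it is in $H$ and $\deg_H(v)>D/2$. All degree bounds are equal, so a high node has more than $D/2$ incoming arcs. Moreover, $x_u$ is independent of $L_{uv}(x)$. By Lemma~\ref{lem:estimate} and (\ref{eq:means}), a high node $v$ is eliminated with probability at least
\[
\frac{\E[\phi_v(x)]}{D}\;\ge\;\frac12\cdot\frac1{16}\cdot\frac78\;>\;\frac1{64}.
\]
Given $H$, this event depends only on the coins flipped in this iteration within distance 2 of $v$.

A \emph{witness} is a sequence of nodes $v_1,\ldots,v_t$ with $\dist_G(v_j,\{v_1,\ldots,v_{j-1}\})=5$ for all $j>1$, together with a scale for each of them. It \emph{occurs} if each $v_j$ is put into $B$ in its assigned scale. There are at most $t\Delta^5$ choices for each node after the first, and at most $\Delta$ scales, so there are at most $ns^t$ witnesses.

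If $B$ induces a component $C$ with at least $t\Delta^5$ nodes, then some witness occurs. To see this, take any $v_1\in C$ and suppose that $v_1,\ldots,v_j\in C$ have been chosen, with $j<t$. A ball of radius 4 has fewer than $\Delta^5$ nodes, so some node of $C$ is at distance at least 5 from the chosen set. A path in $C$ from $v_1$ to that node contains a node at distance exactly 5, which we take as $v_{j+1}$. Assign to each chosen node the scale in which it entered $B$.

Now fix a witness and let $U_i$ be the set of its nodes assigned to scale $i$. Say that an iteration in scale $i$ \emph{stalls} if all nodes of $U_i$ are high at its end. Since $H$ only shrinks, the witness can occur only if all $r$ iterations of every scale stall. Condition on the entire history before an iteration in scale $i$. If some node of $U_i$ is not high, the iteration cannot stall. Otherwise each node of $U_i$ is eliminated with probability at least $1/64$. These events depend on disjoint sets of fresh coins, so they are conditionally independent. In either case the conditional probability of stalling is at most $e^{-|U_i|/64}$.

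Multiplying over all iterations, the witness occurs with probability at most $e^{-rt/64}\le s^{-2t}$. The probability that some witness occurs is thus at most $ns^{-t}\le ne^{-t}$.
\end{proof}

\subsection{Finishing the Components}\label{sec:finish}

\begin{lemma}\label{lem:progress}
Fix the graph $H$ at the start of an iteration of Step 3. With probability at least $1-2n^2e^{-t}$, the iteration removes at least a $1/128$ fraction of the edges of every component of $H$.
\end{lemma}

\begin{proof}
Let $A(x)$ be a linear form with coefficients in $[0,1]$ and mean at most 1. Then $2^kA(x)$ is a sum of independent $[0,1]$-valued variables, one for each coin. By Theorem~\ref{thm:chernoff} with $K=2^k\ge2^{14}t$,
\begin{equation}\label{eq:chernoff}
\Pr\bigl(|A(x)-\E[A(x)]|\ge\tfrac1{64}\bigr)\;\le\;2e^{-t}.
\end{equation}
We apply this to two kinds of forms, at most $n^2$ in all.
\begin{itemize}
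\item For each arc $u\to v$, take $L_{uv}/2$. By (\ref{eq:means}) its mean is at most $1/16$.
\item For each component $C$ with $m\ge1$ edges, take $f_C/(2m)$, where $f_C$ and $g_C$ denote the sums (\ref{eq:fg}) over the arcs of $C$. The coefficient of $x_u$ in $f_C$ is $\sum_{v:\,u\to v}d_u\le\sum_{v\in C}d_v=2m$. Since $C$ has between $m$ and $2m$ arcs, the mean of $f_C/(2m)$ lies in $[1/32,1/16]$.
\end{itemize}
With probability at least $1-2n^2e^{-t}$ none of the deviations in (\ref{eq:chernoff}) happens. In that case $L_{uv}(x)\le5/32<1/6$ for every arc, so every such component has $g_C(x)\le f_C(x)/6$, as well as $f_C(x)\ge m/32$. By Lemmas~\ref{lem:estimate} and~\ref{lem:round},
\[
\sum_{v\in C\text{ eliminated}}\deg_H(v)\;\ge\;f_C(y)-g_C(y)\;\ge\;f_C(x)-3g_C(x)\;\ge\;\frac{f_C(x)}2\;\ge\;\frac m{64}.
\]
The left side counts only removed edges, each at most twice.
\end{proof}

\paragraph{Correctness}
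The set $I$ is independent at all times. Suppose that the conclusion of Lemma~\ref{lem:shatter} holds, and that the conclusion of Lemma~\ref{lem:progress} holds in all $r$ iterations. This fails with probability at most $(n+2rn^2)e^{-t}=O(n^{3-c})$. Every component of $H$ then enters Phase II with fewer than $s$ edges. What remains of it later is a union of components of the current $H$, so it loses at least a $1/128$ fraction of its edges in each iteration. It ends with fewer than $se^{-r/128}\le1$ edges. Thus Step 4 adds all remaining nodes to $I$, and $I$ is maximal.

\paragraph{Message Size}
The state of a node consists of its ID, status, degree, current value, and current label, which take $O(\log n)$ bits. All communication can be done as follows: each node sends its state to its neighbors and then forwards the list of states it received. This uses $O(\Delta\log n)$-bit messages. It shows $u$ every edge that touches $u$ or a neighbor of $u$, with the states of both ends. That determines all terms of $f$ and $g$ containing $x_u$, and so all that $u$ needs in Lemmas~\ref{lem:color} and~\ref{lem:round}.

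\paragraph{Running Time}
Phase I takes $O(r\log\Delta)$ time and Phase II takes $O(r\log^6\log n)$ time. Since $r=O(\log\Delta+\log\log n)$, the total is $O((\log\Delta+\log^6\log n)^2)$. We have proved the following theorem.

\begin{theorem}\label{thm:MIS}
Let $G$ be an $n$-node graph of maximum degree $\Delta$ whose nodes know $n$ and $\Delta$ and have distinct $O(\log n)$-bit IDs. Algorithm $\MIS$ runs in $O(\log^2\Delta+\log^{12}\log n)$ time, sends messages of $O(\Delta\log n)$ bits, and with high probability returns a maximal independent set of $G$.
\end{theorem}

\section{Conclusions}\label{sec:conclusion}

The BEPS bound can be reached without ever coordinating the nodes of a component. In our proof the size of the components serves only to bound the number of Luby steps, and deterministic symmetry breaking is needed only for the last $O(\log\log n)$ bits of each marking probability.

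We made no effort to reduce the exponent 12. A more substantial limitation is that Phase II pays a $\poly(\log\log n)$ factor for each of its $r$ steps, so a faster Phase I would not by itself give the additive bound $O(\log\Delta)+\poly(\log\log n)$ of~\cite{Ghaffari16,RG20}. Can that bound also be proved without clustering?

\appendix
\section{A Concentration Inequality}\label{app:chernoff}

We use the following standard form of the Chernoff bound. It is a case of Bernstein's inequality (see~\cite{DP09}), because the variance of $Z$ is at most $\E[Z]$.

\begin{theorem}[Chernoff]\label{thm:chernoff}
Let $Z$ be a sum of independent random variables with values in $[0,1]$, and suppose $\E[Z]\le K$. Then for every $\delta\in(0,1)$,
\[
\Pr\bigl(|Z-\E[Z]|\ge\delta K\bigr)\;\le\;2\exp(-\delta^2K/3).
\]
\end{theorem}

\end{document}
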